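# Separable, LOCC and Single-Copy Learning Rules Learn Different Quantum Measurement Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In quantum measurement class PAC learning, a learner receives labeled registers in unknown states and must choose a measurement that predicts the label of a new register. A rule that avoids entangled measurements can be defined in three ways. It may measure each register once, adaptively (single-copy). It may revisit registers using local operations and classical communication (LOCC). Or it may apply any measurement whose elements are separable across the registers. We prove that, on an infinite-dimensional Hilbert space, these give three different notions of learnability. We construct a class that a separable rule learns agnostically from $\tilde O(\epsilon^{-4})$ samples, while in the worst case no LOCC rule with a fixed sample size beats random guessing, even on realizable data. A second class separates LOCC rules from single-copy rules in the same way. In dimension $d$ and at constant accuracy, the two gaps are $O(1)$ versus $\Omega(\log\log d/\log\log\log d)$ and $O(1)$ versus $\Omega(\log d/\log\log d)$. A simulation theorem shows that the second gap is the largest possible, up to the factor $\log\log d$.

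## I. Introduction

A learner with quantum data must decide how to measure its training set. In quantum measurement class PAC learning [2], [3], that set consists of registers in unknown states together with classical labels. The goal is to select, from a known class of two-outcome measurements, one whose prediction error is nearly minimal.

Das and Magner [1] asked how much a learner loses when it is confined to LOCC. They give a scenario in which the loss is polynomial in the dimension. They also bound the loss by a polynomial under a joint measurability assumption. Their analysis concerns non-adaptive rules and, as is common, uses the words *single-copy*, *LOCC* and *separable* for one notion.

With adaptivity, these words describe different resources. A single-copy rule needs no quantum memory. An LOCC rule may store every register and return to it, but the registers never interact. A separable rule may let them interact, provided that the overall measurement has unentangled elements. Measuring two registers in an orthonormal basis of product vectors is an example. To know whether an advantage over single-copy rules is due to entanglement, we must know whether these distinctions matter.

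We show that each of them changes which classes can be learned at all. The main construction encodes a state under a secret key. A product-basis measurement on two encoded registers reveals the key. An LOCC protocol can also find it, but only by destroying the contents of one register. Nesting the encoding therefore costs an LOCC learner one sample per layer, and costs a separable learner nothing.

### A. Prior work

*a) Measurement class learning.* The framework was introduced in [2]. The paper [3] proposes denoised empirical risk minimization and states that it learns every learnable class. That rule measures each register once. Theorems 1 and 2 each show that no such rule is universal when the Hilbert space is infinite-dimensional and all states are admissible.

*b) Other separations in quantum learning.* Entangled measurements can save exponentially many samples over single-copy ones [4], and there are hierarchies in the number of copies measured jointly [5]. Adaptive single-copy measurements can exponentially outperform non-adaptive ones [6]. Our separations lie between adaptive single-copy measurements and entangled ones.

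*c) Nonlocality without entanglement.* Bennett et al. [7] found a product basis, built from a tiling by rectangles, that LOCC cannot identify perfectly. Childs et al. [8] bound the error for that basis below by $1.9\times10^{-8}$ and ask for larger gaps. Aubrun and Lancien [9] ask whether the ratio of the separable and LOCC distinguishability norms is bounded. Mele and Lami [10] construct orthogonal separable states that are hidden from LOCC, but these are hidden from separable measurements as well. Separating learnability requires a gap that is nearly maximal and survives any prescribed number of copies.

*d) Ideas that we borrow.* Slowing down an LOCC protocol and stopping it midway comes from [7], [8], [11]. Hiding data behind random unitaries is the locking technique of [12], [13], used in a related way in [9]. Theorem 2 resembles the pointer-chasing separations in local differential privacy [14]. Theorem 3 combines a one-sided likelihood bound, as in [4], with a minimax and mutual information argument of the kind used in [15, Appendix A].

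### B. Our contributions

1. We give a class on $\ell_2$ that is PAC learnable by a separable rule and by no LOCC rule, even an improper one on realizable data.
2. We give a class on $\ell_2$ that is PAC learnable by an LOCC rule and by no adaptive single-copy rule.
3. We show that, in dimension $d$, single-copy rules simulate distribution-free separable rules with polynomial overhead, a constant-factor loss in accuracy, and one factor of $\log d$. Our second construction shows that this factor is nearly necessary.

The theorems are proved in Sections IV–VI. Two auxiliary lemmas on random unitaries are proved in the appendix.

## II. Main results

### A. Preliminaries

*1) Notation from quantum information theory.* We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. The matrices $X,Y,Z$ are the Pauli matrices, and $\chi_y=(I+yX)/2$ for $y=\pm1$. The letter $C\ge1$ denotes an absolute constant whose value may change between occurrences.

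*2) POVM class PAC learning.* Labels take values in $\{\pm1\}$. We identify a two-outcome POVM $\{(I\pm H)/2\}$ with the Hermitian contraction $H$. For a distribution $\mathcal D$ on pairs $(\rho,y)$, the risk of $H$ is
$$R_{\mathcal D}(H)=\tfrac12\bigl(1-\mathbb E[y\operatorname{Tr}(\rho H)]\bigr).$$

A learning rule receives the labels and registers of $m$ independent samples and outputs $\hat H\in\mathrm{Hyp}$. An *improper* rule may output any Hermitian contraction. The excess risk is $R_{\mathcal D}(\hat H)-\inf_{H\in\mathrm{Hyp}}R_{\mathcal D}(H)$. For $\epsilon,\delta\in(0,1/2)$, the rule is $(\epsilon,\delta)$-PAC if, for **every** $\mathcal D$, its excess risk is at most $\epsilon$ with probability at least $1-\delta$. We call $\mathcal D$ *realizable* if some member of $\mathrm{Hyp}$ has risk $0$.

**Definition 1 (Three kinds of learning rule).** In each case the rule may use the labels and private randomness freely.

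- A *single-copy* rule measures each register once. The next register and its POVM may depend on all earlier outcomes.
- An *LOCC* rule applies a sequence of instruments, each acting on one register and chosen using all earlier outcomes. It may revisit registers without limit, provided that it halts almost surely.
- A *separable* rule applies a POVM whose elements are sums, or limits of sums, of operators $E^1\otimes\cdots\otimes E^m$ with all $E^i\ge0$.

Each kind is contained in the next. Instruments may have countably many outcomes. Our hard distributions are supported on finite-dimensional subspaces, so by truncation it suffices to prove lower bounds for finite protocols. The bounds do not depend on the number of rounds or outcomes, and hence also hold for limits of protocols.

### B. Main result: Separable rules learn classes that LOCC rules cannot

**Theorem 1.** *There is a countable class $\mathrm{Hyp}$ of two-outcome POVMs on $\ell_2$ with the following properties.*

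*(a) For all $\epsilon,\delta$, some separable rule is $(\epsilon,\delta)$-PAC for $\mathrm{Hyp}$ with $O(\epsilon^{-4}\log^2\frac1{\epsilon\delta})$ samples.*

*(b) For every $m$, every $\eta>0$ and every LOCC rule with $m$ samples, possibly improper, there is a realizable distribution on which the rule has expected risk at least $\frac12-\eta$.*

*Moreover, for every sufficiently large $d$ there is a finite class on $\mathbb C^d$ that satisfies (a) with the same constants, and for which every $(\frac14,\frac14)$-PAC LOCC rule needs $\Omega(\log\log d/\log\log\log d)$ samples.*

*Remark.* Part (b) remains true if the rule may also send $Q$ qubits between the locations of the registers, for any $Q$ fixed in advance.

The construction also applies to state discrimination. In particular, it gives an unbounded ratio between the separable and LOCC norms considered in [9].

**Corollary 1.** *For every $\eta\in(0,1)$ there is an orthonormal product basis of $\mathbb C^d\otimes\mathbb C^d$, with $d\le(4/\eta)^C$, and a division of the basis into halves with the following property. Given a uniformly random basis vector, no two-party LOCC protocol identifies its half with probability above $\frac12+\eta$.*

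### C. Main result: LOCC rules learn classes that single-copy rules cannot

**Theorem 2.** *There is a countable class on $\ell_2$ that satisfies Theorem 1(a) with an LOCC rule, and Theorem 1(b) for all single-copy rules.*

*Moreover, for every sufficiently large $d$ there is a finite class on $\mathbb C^d$ with the same LOCC upper bound, for which every $(\frac14,\frac14)$-PAC single-copy rule needs $\Omega(\log d/\log\log d)$ samples.*

### D. Main result: Upper bound on the gaps in finite dimension

**Theorem 3.** *Let $\mathrm{Hyp}$ be a class on $\mathbb C^d$. Suppose that a separable rule with $m$ samples outputs members of $\mathrm{Hyp}$ and has expected excess risk at most $\epsilon$ on every distribution. Then a single-copy rule with $\lceil8m^3\ln(2d)/\epsilon^2\rceil$ samples has expected excess risk at most $5\epsilon$ on every distribution.*

For constant $m$ and $\epsilon$, this is $O(\log d)$ samples. The finite-dimensional gap in Theorem 2 is therefore optimal up to a factor of $\log\log d$.

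## III. Conclusions and discussion

On $\ell_2$, the families of learnable measurement classes satisfy
$$\text{single-copy}\ \subsetneq\ \text{LOCC}\ \subsetneq\ \text{separable}.$$
Thus even an infinite advantage over single-copy rules need not involve entanglement. Storing the samples separately can be enough. On the other hand, a class can be learnable by a measurement with no entangled elements and still require unbounded quantum communication between the samples.

Our classes are built for the purpose, using random unitaries, and the gaps grow slowly with the dimension. Theorem 3 shows that slow growth is unavoidable. We do not determine the largest gap between LOCC and separable rules. For classes of constant separable sample complexity, it lies between $\log\log d/\log\log\log d$ and $\log d$. We also do not know whether a bounded number of passes over the samples learns more classes than one pass.

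## IV. Proof of Theorem 1

We first associate a learnable class with every code of a certain form (Proposition 1). We then construct a code that deprives any LOCC protocol of one register (Proposition 2), and iterate the construction (Proposition 3).

### A. Preliminaries

**Definition 2 (Code).** A code with input dimension $s$ and output dimension $s'$ consists of a finite set of keys $z$, an integer $k$, and isometries
$$U_z^0,U_z^1:\mathbb C^s\otimes\mathbb C^k\to\mathbb C^{s'}.$$
Their range projectors $A_z^0,A_z^1$ must satisfy
$$\sum_z A_z^0\otimes A_z^1=I.\tag{1}$$
Put $U_z=\sum_{c\in\{0,1\}}|c\rangle\langle c|\otimes U_z^c$. A state $\sigma$ on $\mathbb C^2\otimes\mathbb C^s$ is encoded as
$$\Lambda_z(\sigma)=U_z(\sigma\otimes I/k)U_z^\dagger .$$

We call the first qubit the *flag*. We write $\sigma^\circ$ for the state obtained by dephasing the flag and replacing the other factor by $I/s$. Thus $\sigma^\circ$ records only the two flag probabilities, which encoding preserves.

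Codes compose. If $(V_r^c)$ is a code with input dimension $s'$, then the isometries $V_r^c(U_z^c\otimes I)$ form a code with keys $(r,z)$ and encodings $\Lambda_r\circ\Lambda_z$. To check (1), sum first over $z$ and then over $r$.

A code with $s=1$ defines the class $\{\pm H_z\}_z$, where
$$H_z=U_z(X\otimes I)U_z^\dagger.$$
Let $\mathcal D_z$ have a uniform label $y$ and the state $\rho_{z,y}=\Lambda_z(\chi_y)$. Since $\operatorname{Tr}(\rho_{z,y}H_z)=y$, this distribution is realizable.

**Definition 3 (Game).** An $n$-party game $\Gamma$ consists of a finitely supported random variable $\omega$, a sign $b(\omega)$, and states $\sigma_1(\omega),\dots,\sigma_n(\omega)$ on $\mathbb C^2\otimes\mathbb C^s$. We require that no $\sigma_i(\omega)^\circ$ depends on $\omega$. Party $i$ receives $\sigma_i(\omega)$. The bias $\beta(\Gamma)$ is the supremum of $\mathbb E[b\hat b]$ over LOCC protocols that output a sign $\hat b$. For $n=0$ it equals $|\mathbb Eb|$.

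We write $\Gamma-j$ for the game with party $j$ deleted. In the *encoded game* $\Lambda\Gamma$, one uniform key $z$ is drawn independently of $\omega$, and party $i$ receives $\Lambda_z(\sigma_i(\omega))$.

*a) Protocol trees.* A finite LOCC protocol gives a rooted tree with positive operators $E_v^1,\dots,E_v^n$ at each node $v$. At the root all of them equal $I$. At an internal node, the operator of one party is the sum of its operators at the children, and the other operators are unchanged. On input $\bigotimes_i\rho_i$, node $v$ is reached with probability $\prod_i\operatorname{Tr}(E_v^i\rho_i)$.

Conversely, every such tree is a protocol: the acting party moves from $v$ to a child $w$ with Kraus operator $E_w^{1/2}E_v^{-1/2}$. Hence $\beta(\Gamma)$ is the supremum, over trees, of
$$\sum_{\text{leaves }w}\Bigl|\mathbb E_\omega\Bigl[b\prod_i\operatorname{Tr}(E_w^i\sigma_i)\Bigr]\Bigr|.\tag{2}$$

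If the root operators only satisfy $0\le E^i\le h_iI$, then
$$\text{the sum in (2) is at most }\ \beta(\Gamma)\prod_ih_i.\tag{3}$$
To see this, divide the operators of party $i$ by $h_i$ and precede the tree by the measurements $\{E^i/h_i,\,I-E^i/h_i\}$.

*b) The plane code.* Let $s$ and $q\ge4s$ be powers of two. The keys are the $q^2$ points $r\in\mathbb F_q^2$. Let $x$ range over the $q^2$ non-vertical lines, and attach a copy of $\mathbb C^q$ to each line. Assign half of the slopes to flag $0$ and half to flag $1$. This identifies
$$\bigoplus_x\mathbb C^q\ \cong\ \mathbb C^2\otimes\mathbb C^{q^3/2}.$$

Let $B_x$ project onto the block of $x$, and put
$$A_r=\sum_{x\ni r}B_x=\sum_c|c\rangle\langle c|\otimes A_r^c.$$
Then $A_r$ has rank $q^2$ and $\sum_rA_r=qI$. Two lines with different slopes meet in exactly one point, so (1) holds.

Set $k=q^2/(2s)$, and let $V_r^c$ be a unitary from $\mathbb C^s\otimes\mathbb C^k$ onto the range of $A_r^c$. These maps form a code, and we write $V_r=\sum_c|c\rangle\langle c|\otimes V_r^c$.

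Call a Pauli string $P$ on $\mathbb C^2\otimes\mathbb C^s$ *hidden* if $P\notin\{I,Z\otimes I\}$. There are fewer than $4s^2$ hidden strings. Put $S_{r,P}=V_r(P\otimes I)V_r^\dagger$. For every state $\sigma$,
$$\Lambda_r(\sigma-\sigma^\circ)=\frac1{q^2}\sum_{P\text{ hidden}}\operatorname{Tr}(\sigma P)S_{r,P},\qquad \Lambda_r(\sigma^\circ)\le\frac{2A_r}{q^2},\qquad\Lambda_r(\sigma)\le\frac{2sA_r}{q^2}.\tag{4}$$

**Lemma 1 (Choice of the unitaries).** *The maps $V_r^c$ can be chosen so that the following hold for every hidden $P$.*

*(a) For all signs $(t_r)$, we have $\|\sum_rt_rS_{r,P}\|\le C\sqrt{q\ln q}$.*

*(b) If $G$ is the sum of the projectors $B_x$ over $g$ lines through $r$, then $\|GS_{r,P}G\|\le C\sqrt{g/q}$.*

Part (a) says that the encoded state cannot be read without the key. Part (b) says that it cannot be read even with the key, once the register is confined to a small fraction of the lines through $r$. We fix such a choice.

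### B. Sample complexity upper bound

**Proposition 1.** *Place countably many codes with $s=1$ on mutually orthogonal subspaces, and extend each $H_z$ by zero. The union of their classes has a separable $(\epsilon,\delta)$-PAC rule with $O(\epsilon^{-4}\log^2\frac1{\epsilon\delta})$ samples. If each measurement (1) can be implemented by LOCC, then the rule is LOCC.*

*Proof.* Define a measurement on two samples as follows. On each register, measure which code subspace it lies in, if any, and its flag. If the subspaces agree and the flags are $(0,1)$, perform the measurement (1) and report the key. Otherwise report nothing. This measurement is separable, and it is LOCC under the stated condition.

Put $P_z^c=|c\rangle\langle c|\otimes A_z^c$ and $\bar\rho=\mathbb E\rho$. The key $z$ is reported with probability $p_z=\operatorname{Tr}(\bar\rho P_z^0)\operatorname{Tr}(\bar\rho P_z^1)$. Let $a_z=\mathbb E[y\operatorname{Tr}(\rho H_z)]$. Since $H_z=P_z^0H_zP_z^1+P_z^1H_zP_z^0$, two applications of Cauchy–Schwarz give
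$$|a_z|\le2\,\mathbb E\sqrt{\operatorname{Tr}(\rho P_z^0)\operatorname{Tr}(\rho P_z^1)}\le2\sqrt{p_z}.$$

Measure $K=\lceil4\epsilon^{-2}\ln(2/\delta)\rceil$ pairs, and list the reported keys together with one arbitrary key. For each listed $z$, measure the hypothesis $H_z$ on $O(\epsilon^{-2}\log(K/\delta))$ fresh samples. With probability at least $1-\delta/2$, this estimates all listed $a_z$ to within $\epsilon/4$. Output the listed hypothesis $\pm H_z$ whose estimated correlation $\pm a_z$ is largest.

Let $a^*=\sup_z|a_z|$, and fix $z^*$ with $|a_{z^*}|\ge a^*-\epsilon/2$. If $|a_{z^*}|\ge\epsilon$, then $p_{z^*}\ge\epsilon^2/4$, so $z^*$ is listed with probability at least $1-\delta/2$. The output then has correlation at least $a^*-\epsilon$. Otherwise $a^*\le3\epsilon/2$, and the output has correlation at least $-\epsilon/2\ge a^*-2\epsilon$. In both cases the excess risk is at most $\epsilon$. ∎

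### C. Lower bound for LOCC learning rules

**Proposition 2 (One layer removes one party).** *For the plane code and every game $\Gamma$ with $n\ge1$ parties,*
$$\beta(\Lambda\Gamma)\le3^n\max_j\beta(\Gamma-j)+(Cs)^{n+2}q^{-1/(16n)}\ln q.$$

Fix a protocol tree for $\Lambda\Gamma$. Let $\pi(v)$ be the probability of reaching $v$ when all inputs are maximally mixed, and discard nodes with $\pi(v)=0$. Normalize the operators by
$$F_v^i=q^3E_v^i/\operatorname{Tr}E_v^i.$$
On a product input, $v$ is reached with probability $\pi(v)\prod_i\operatorname{Tr}(F_v^i\rho_i)$. Along a path drawn from $\pi$, each sequence $(F_t^i)_{t\ge0}$ is a martingale starting at $I$. We keep it constant after the path reaches a leaf.

We may assume that every step has conditional $\pi$-probability at least $1/3$, and hence that
$$F_{t+1}^i\le3F_t^i.\tag{5}$$
Indeed, first make the tree binary. Replace a split $F=pF'+(1-p)F''$ having $p<1/3$ by a fair split of $F$ into $F''$ and $2pF'+(1-2p)F''$. Repeat on the second child until the weight on $F'$ lies in $[1/3,2/3)$, and then split into $F'$ and $F''$. Attach copies of the original subtrees. This preserves the $\pi$-distribution of the normalized operators at the leaves, and so preserves (2).

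For $F\ge0$ with $\operatorname{Tr}F=q^3$, define
$$f_x(F)=\frac{\operatorname{Tr}(FB_x)}q,\qquad \ell_r(F)=\frac{\operatorname{Tr}(FA_r)}{q^2},\qquad e_r(F)=\frac1{q^2}\sum_{P\text{ hidden}}|\operatorname{Tr}(FS_{r,P})|.$$
The average of $f_x$ over all lines is $1$, and its average over the lines through $r$ is $\ell_r$. Put $\theta=q^{1/4}$ and $\lambda=q^{1/(8n)}$. We call $F$ *good for $r$* if
$$e_r(F)\le q^{-1/4}\qquad\text{and}\qquad\frac1q\sum_{x\ni r}\min\{f_x(F),\theta\}\le2\ln^2q.\tag{6}$$

The next lemma controls all times at once. This is why the number of rounds never enters the proof.

**Lemma 2 (Most keys stay good).** *Fix a party. Draw a path from $\pi$ and, independently, a uniform point $r$. The probability that some $F_t$ of this party is not good for $r$ is at most $Cs^2q^{-1/4}\sqrt{\ln q}$.*

*Proof.* Apply Lemma 1(a) with $t_r$ equal to the sign of $\operatorname{Tr}(FS_{r,P})$. This gives $\mathbb E_r\,e_r(F)\le Cs^2\sqrt{(\ln q)/q}$ for every $F$. Since $e_r$ is convex, $e_r(F_t)$ is a nonnegative submartingale. By Doob's maximal inequality, the first condition in (6) ever fails with probability at most $Cs^2q^{-1/4}\sqrt{\ln q}$.

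For the second condition, define
$$M_{x,t}=\max_{t'\le t}\min\{f_x(F_{t'}),\theta\},\qquad W_t=\frac1{q^2}\sum_xM_{x,t},\qquad W_{-1}=0.$$
Each $f_x(F_t)$ is a nonnegative martingale. Write $\mathbb E_t$ for expectation given the path up to time $t$. The maximal inequality gives
$$\mathbb E_t\max_{t'\ge t}\min\{f_x(F_{t'}),\theta\}\le1+\int_1^\theta\frac{f_x(F_t)}u\,du=1+f_x(F_t)\ln\theta.$$
Averaging over $x$, we obtain
$$\mathbb E_t[W_\infty-W_{t-1}]\le1+\ln\theta\le\ln q.$$

We now use Garsia's energy argument [16]. The increments $\Delta_t=W_t-W_{t-1}$ are nonnegative, so
$$W_\infty^j\le j!\sum_{t_1\le\dots\le t_j}\Delta_{t_1}\cdots\Delta_{t_j}.$$
Sum over $t_j$, condition at time $t_{j-1}$, and repeat. This yields $\mathbb EW_\infty^j\le j!(\ln q)^j$. Hence $\mathbb E\exp(W_\infty/(2\ln q))\le2$, and
$$\Pr[W_\infty>\ln^2q]\le2q^{-1/2}.$$

Finally, fix the path. Through a uniform point $r$ there is one line of each slope. These $q$ lines are pairwise independent, and each is uniform among the lines of its slope. Therefore $\frac1q\sum_{x\ni r}M_{x,\infty}$ has mean $W_\infty$ and variance at most $\theta^2/q=q^{-1/2}$. It exceeds $W_\infty+1$ with probability at most $q^{-1/2}$. Since $\ln^2q+1\le2\ln^2q$, the second condition ever fails with probability at most $3q^{-1/2}$. ∎

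**Lemma 3 (Evidence for the key destroys the encoded state).** *Suppose that $F$ is good for $r$ and that $\ell=\ell_r(F)\ge\lambda$. Then, for every state $\sigma$,*
$$\bigl\|\sqrt F\,\Lambda_r(\sigma-\sigma^\circ)\sqrt F\bigr\|_1\le\zeta\ell,\qquad\text{where }\ \zeta=Cs^2\lambda^{-1/2}\ln q.$$

*Proof.* Let $G$ be the sum of $B_x$ over the $g$ lines $x\ni r$ with $f_x(F)>\theta$, and let $G'=A_r-G$. By (6),
$$g/q\le2\theta^{-1}\ln^2q,\qquad\operatorname{Tr}(FG')\le2q^2\ln^2q.$$
Also $\operatorname{Tr}(FG)\le\operatorname{Tr}(FA_r)=q^2\ell$.

For $S=S_{r,P}$, write $S=GSG+G'SA_r+GSG'$. For any projectors $Q,Q'$, Hölder's inequality gives
$$\|\sqrt F\,QSQ'\sqrt F\|_1\le\sqrt{\operatorname{Tr}(FQ)}\;\|QSQ'\|\;\sqrt{\operatorname{Tr}(FQ')}.$$
Use Lemma 1(b) on the first term and $\|S\|\le1$ on the other two. Since $\lambda\le\min\{\theta,\ell\}$,
$$q^{-2}\|\sqrt FS\sqrt F\|_1\le C\bigl(\ell\,\theta^{-1/2}+\sqrt\ell\bigr)\ln q\le C\ell\,\lambda^{-1/2}\ln q.$$
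Now sum over the hidden strings in (4). ∎

*Proof of Proposition 2.* For each $r$, stop every path at the first node where some $\ell_r(F^i)$ is at least $\lambda$, or at its leaf if there is no such node. Let $\mathcal C_r$ be the set of stopping nodes. At the root $\ell_r=1<\lambda$. Hence (5) gives $\ell_r(F_v^i)\le3\lambda$ for all $i$ and all $v\in\mathcal C_r$.

The value (2) of the tree is at most $\mathbb E_r\sum_{v\in\mathcal C_r}\pi(v)T(r,v)$, where
$$T(r,v)=\sum_{\text{leaves }w\text{ under }v}\pi(w\mid v)\,\Bigl|\mathbb E_\omega\Bigl[b\prod_i\operatorname{Tr}\bigl(F_w^i\Lambda_r(\sigma_i)\bigr)\Bigr]\Bigr|.$$
Call $(r,v)$ good if every $F_v^i$ is good for $r$, and bad otherwise.

*Bad pairs.* By the triangle inequality and (4),
$$T(r,v)\le\mathbb E_\omega\prod_i\operatorname{Tr}\bigl(F_v^i\Lambda_r(\sigma_i)\bigr)\le(6s\lambda)^n=(6s)^nq^{1/8}.$$
By Lemma 2, the bad pairs contribute at most $Cn(6s)^ns^2q^{-1/8}\sqrt{\ln q}$ in total.

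*Good pairs.* Put $h_i=2\ell_r(F_v^i)+1$. By (4) and (6), $\operatorname{Tr}(F_v^i\Lambda_r(\sigma))\le h_i$ for every state $\sigma$. Equivalently,
$$\Lambda_r^\dagger(F_v^i)\le h_iI.\tag{7}$$
Let $j$ be a party with $\ell_r(F_v^j)\ge\lambda$. If there is none, then $v$ is a leaf and we take $j=1$.

We claim that replacing $\sigma_j$ by $\sigma_j^\circ$ changes $T(r,v)$ by at most $\zeta\prod_ih_i$. If no party has reached $\lambda$, this follows from (4), (7) and $e_r(F_v^j)\le q^{-1/4}\le\zeta$. Otherwise fix $\omega$ and consider the positive operators
$$N_w=\pi(w\mid v)\,F_w^j\prod_{i\ne j}\operatorname{Tr}\bigl(F_w^i\Lambda_r(\sigma_i)\bigr).$$
Over the leaves under $v$ they sum to $\alpha F_v^j$, where
$$\alpha=\prod_{i\ne j}\operatorname{Tr}\bigl(F_v^i\Lambda_r(\sigma_i)\bigr)\le\prod_{i\ne j}h_i.$$
Thus $N_w=\alpha(F_v^j)^{1/2}\Pi_w(F_v^j)^{1/2}$ for some POVM $\{\Pi_w\}$. Measurement does not increase the trace norm, so Lemma 3 gives
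$$\sum_w\bigl|\operatorname{Tr}\bigl(N_w\Lambda_r(\sigma_j-\sigma_j^\circ)\bigr)\bigr|\le\alpha\zeta\,\ell_r(F_v^j)\le\zeta\prod_ih_i.$$
Averaging over $\omega$ proves the claim.

After the replacement, the state of party $j$ does not depend on $\omega$. Its moves under $v$ are coin flips with total weight $\operatorname{Tr}(F_v^j\Lambda_r(\sigma_j^\circ))\le h_j$, and any other party can perform these flips. Applying $\Lambda_r^\dagger$ to the operators of the remaining parties turns the subtree into a tree for $\Gamma-j$, with root operators bounded as in (7). By (3),
$$T(r,v)\le\bigl(\beta(\Gamma-j)+\zeta\bigr)\prod_ih_i.$$
When $n=1$ this holds directly, because the sum after replacement is at most $h_1|\mathbb Eb|$.

Finally, $h_i=\operatorname{Tr}\bigl(F_v^i(2A_r/q^2+I/q^3)\bigr)$, and $2A_r/q^2+I/q^3$ is three times a state. Every path meets $\mathcal C_r$ exactly once, so
$$\sum_{v\in\mathcal C_r}\pi(v)\prod_ih_i=3^n.$$
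The good pairs therefore contribute at most $3^n(\max_j\beta(\Gamma-j)+\zeta)$. Adding the bad pairs and using $\lambda^{-1/2}=q^{-1/(16n)}$ completes the proof. ∎

**Proposition 3 (A code that hides from $n$ parties).** *Let $n\ge1$, let $s$ be a power of two, and let $\eta\in(0,1)$. There is a code with input dimension $s$ and output dimension $s'$, where*
$$\ln s'\le(Cn)^{2n}\ln(2s/\eta),$$
*such that $\beta(\Lambda\Gamma)\le\eta$ for every $n$-party game $\Gamma$ with $\mathbb Eb=0$.*

*Proof.* Put $\eta'=\eta/(n3^{n^2})$ and $s_0=s$. Compose $n$ plane codes, where layer $t$ has input dimension $s_{t-1}$ and output dimension $s_t=q_t^3/2$. Take $q_t$ to be the least power of two satisfying
$$q_t\ge\bigl(32n\,(Cs_{t-1})^{n+2}/\eta'\bigr)^{32n}.$$
Since $\ln q\le32n\,q^{1/(32n)}$, the additive error in Proposition 2 is at most $\eta'$ for every game with at most $n$ parties.

Deleting a party commutes with encoding. By induction on $t$, every $t$-party game with $\mathbb Eb=0$ therefore has bias at most $t\,3^{nt}\eta'$ after the first $t$ layers. The case $t=0$ holds because the empty game has bias $|\mathbb Eb|=0$. The case $t=n$ is the required bound.

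The dimensions satisfy $\ln s_t\le Cn^2(\ln s_{t-1}+\ln(1/\eta'))$, which gives the stated bound on $s'=s_n$. ∎

### D. Putting everything together

*Proof of Theorem 1.* For each $n\ge2$, take the code of Proposition 3 with $s=1$ and $\eta=1/n$. Place these codes on orthogonal subspaces of $\ell_2$, and let $\mathrm{Hyp}$ be the union of their classes. Proposition 1 gives (a).

Fix an LOCC rule with $m$ samples, and choose any $n>m$ with $n\ge2$. By adding ignored samples, assume that the rule uses $n-1$ of them. Condition on the training labels $y_1,\dots,y_{n-1}$. Consider the game in which $\omega=b=y_n$ is uniform and $\sigma_i=\chi_{y_i}$. All $\sigma_i^\circ$ equal $I/2$, as Definition 3 requires.

The encoded game consists of a training set and one test register from $\mathcal D_z$, for a uniform key $z$ of the $n$-th code. Running the rule and then measuring $\hat H$ on the test register is an LOCC protocol. Consequently,
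$$\mathbb E_z\,\mathbb E\bigl[1-2R_{\mathcal D_z}(\hat H)\bigr]\le1/n.$$
Some realizable $\mathcal D_z$ therefore gives expected risk at least $\frac12-\frac1{2n}$. Taking $n$ large proves (b).

For the finite-dimensional statement, use a single code with $\eta=1/10$ and the largest $n$ for which the bound of Proposition 3 guarantees $2s'\le d$. Then $n=\Omega(\log\log d/\log\log\log d)$. With fewer than $n$ samples, the expected risk is at least $0.45$ on some realizable distribution. A $(\frac14,\frac14)$-PAC rule would have expected risk at most $7/16<0.45$. ∎

*Proof of the remark.* Let $\Phi_+$ measure a qubit in a random Pauli basis and prepare the observed eigenstate. Let $\Phi_-$ prepare the opposite eigenstate instead. Both use only classical communication, and the identity channel equals $2\Phi_+-\Phi_-$. Expanding each of the $Q$ transmissions in this way bounds the bias by $3^Q/n$, which still tends to zero. ∎

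*Proof of Corollary 1.* Apply Proposition 3 with $n=s=2$. Let $\omega$ be a uniform bit, let $b=(-1)^\omega$, and put
$$\sigma_1=|0\rangle\langle0|\otimes|\omega\rangle\langle\omega|,\qquad\sigma_2=|1\rangle\langle1|\otimes I/2.$$
By (1), the vectors $U_z^0|\omega,i\rangle\otimes U_z^1|\omega',i'\rangle$ form an orthonormal product basis. The encoded game asks for the bit $\omega$ of a uniformly random member of this basis. ∎

## V. Proof of Theorem 2

### A. Preliminaries

Here we use a *grid code*. Its keys are pairs $r=(r_0,r_1)\in[q]^2$. With $M=sk$, its isometries are
$$V_r^c=|r_c\rangle\otimes W_r^c,$$
where each $W_r^c$ is a unitary on $\mathbb C^M$. The output dimension is $qM$. Since $A_r^c=|r_c\rangle\langle r_c|\otimes I$, equation (1) holds.

For any composition of grid codes, the measurement (1) is LOCC. The two parties measure and announce $r_0$ and $r_1$, undo $W_r^0$ and $W_r^1$, and continue with the next layer.

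**Lemma 4 (Locking with a short key).** *Let $\{\sigma_\omega\}$ be a finite ensemble on $\mathbb C^2\otimes\mathbb C^s$ with mean $I/(2s)$, such that $\sigma_\omega^\circ=I/(2s)$ for every $\omega$. For every $\gamma\in(0,1)$ there is a grid code with $qk\le(2/\gamma)^C$ such that every POVM $\{E_a\}$ satisfies*
$$\mathbb E_r\mathbb E_\omega\sum_a\Bigl|\operatorname{Tr}\Bigl(E_a\Lambda_r\bigl(\sigma_\omega-\tfrac I{2s}\bigr)\Bigr)\Bigr|\le\gamma.$$

The bound on $qk$ does not depend on $s$. This gives the better dependence on the dimension in Theorem 2.

### B. Lower bound for single-copy learning rules

For any code with $s=1$, the states $\rho_{z,y}$, with $z$ and $y$ uniform, satisfy the hypotheses of Lemma 4. Indeed, both flag probabilities are $1/2$, and averaging over $y$ dephases the flag. Taking partial traces in (1) shows that each $\sum_zA_z^c$ is a multiple of $I$.

Start with the trivial code, which has one key and $s=s'=k=1$. Add grid layers one at a time, choosing each by Lemma 4 for the ensemble of the code built so far.

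Let $\beta_t$ be the supremum of $\mathbb E_z\mathbb E[1-2R_{\mathcal D_z}(\hat H)]$ for the $t$-layer code. The supremum is over improper single-copy rules with $t-1$ samples and over fixed values of the training labels. We claim that
$$\beta_t\le2t\gamma.\tag{8}$$

For $t=1$ there is only the test register. By Lemma 4, replacing it by $\Lambda_r(I/2)$ changes the correlation between prediction and label by at most $\gamma$. After the replacement this correlation is zero.

For $t>1$, let $r$ be the outermost key, and let $s$ be the input dimension of that layer. Fix the rule's private randomness, so that the first register measured and its POVM are fixed. Replace this register by $\Lambda_r(I/(2s))$. The register is never used again, so Lemma 4 bounds the change in correlation by $2\gamma$. The factor $2$ accounts for conditioning on its label.

A single-copy rule for the $(t-1)$-layer code can simulate the resulting experiment with $t-2$ samples. It draws $r$, prepares the first register itself, applies $\Lambda_r$ to its own samples, and outputs $\Lambda_r^\dagger(\hat H)$. Hence $\beta_t\le\beta_{t-1}+2\gamma$, which proves (8).

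### C. Putting everything together

Take $n$ layers and $\gamma=\eta/(2n)$. By (8), every single-copy rule with fewer than $n$ samples has expected risk at least $(1-\eta)/2$ on some $\mathcal D_z$. The dimension of a register is at most $2(4n/\eta)^{Cn}$.

The class on $\ell_2$ is the union, on orthogonal subspaces, of these classes for $n\ge2$ and $\eta=1/n$. For the class on $\mathbb C^d$, take $\eta=1/10$, which allows $n=\Omega(\log d/\log\log d)$. In both cases Proposition 1 supplies the LOCC rule, and the lower bounds follow as in Section IV-D. ∎

## VI. Proof of Theorem 3

A distribution affects outcomes and risks only through its *labeled state* $\xi=\mathbb E[\rho\otimes|y\rangle\langle y|]$, which has dimension $2d$. The risk $R_\xi(H)$ is affine in $\xi$. Put $\operatorname{opt}(\xi)=\inf_{H\in\mathrm{Hyp}}R_\xi(H)$.

By rounding to a finite net of $\mathrm{Hyp}$, we may assume that the separable rule has finitely many outputs and expected excess risk at most $\epsilon'=1.1\epsilon$. Its POVM elements on $\xi^{\otimes m}$ are then finite sums of products of positive operators.

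Consider a finite ensemble $\{p_g,\xi_g\}$ of labeled states with mean $\xi$. For each set $S$ of indices, put $Y_S=\sum_{g\in S}p_g(\xi-\xi_g)$. Semidefinite duality for measurements [17] gives
$$\kappa:=\max_{\text{POVMs }\{E_S\}}\sum_S\operatorname{Tr}(E_SY_S)=\min\{\operatorname{Tr}T:\ T\ge Y_S\text{ for all }S\}.\tag{9}$$
For a maximizing POVM, the total variation distance between the outcomes on $\xi_g$ and on $\xi$ has average at least $\kappa$. By Pinsker's inequality, its outcome has mutual information at least $2\kappa^2$ with $g$.

**Lemma 5.** *Every such ensemble satisfies $\operatorname{opt}(\xi)\le\sum_gp_g\operatorname{opt}(\xi_g)+2\epsilon'+4m\kappa$.*

*Proof.* Let $T$ attain the minimum in (9). Taking $S=\emptyset$ shows that $T\ge0$. By dephasing, we may assume that $T$ is block diagonal in the label. Then $T\le2\kappa\nu$ for a state $\nu=\tau\otimes I/2$, where $\kappa\tau$ is the sum of the two blocks. Every hypothesis has risk $1/2$ on $\nu$.

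Put $\xi'=(\xi+\nu)/2$ and $\xi_g'=(\xi_g+\nu)/2$. For every $E\ge0$,
$$\sum_gp_g\bigl(\operatorname{Tr}E(\xi'-\xi_g')\bigr)_+=\tfrac12\max_S\operatorname{Tr}(EY_S)\le2\kappa\operatorname{Tr}(E\xi').$$
For nonnegative numbers $a_i,b_i$, we also have
$$\Bigl(\prod_ia_i-\prod_ib_i\Bigr)_+\le\sum_i(a_i-b_i)_+\prod_{j\ne i}a_j.$$
Apply these two inequalities to each product term of the separable POVM, and sum over the terms. The rule's outputs on $\xi'$ and on $\xi_g'$ then have average total variation distance at most $2m\kappa$.

Let $\hat H$ be the output on $\xi'$. Since risks lie in $[0,1]$,
$$\operatorname{opt}(\xi')\le\sum_gp_g\,\mathbb ER_{\xi_g'}(\hat H)\le\sum_gp_g\operatorname{opt}(\xi_g')+\epsilon'+2m\kappa.$$
The lemma follows because $\operatorname{opt}(\xi')=\frac12\operatorname{opt}(\xi)+\frac14$, and likewise for each $\xi_g'$. ∎

*Proof of Theorem 3.* Put $N=\lceil8m^3\ln(2d)/\epsilon^2\rceil$. First suppose that the labeled state $\Xi$ is drawn from a known, finitely supported prior. Let $G$ be the output of the separable rule on an independent sample that the learner never sees. Holevo's bound gives $I(G;\Xi)\le m\ln(2d)$.

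Given its outcomes $O_{<t}$, the single-copy rule computes the ensemble
$$p_g=\Pr[G=g\mid O_{<t}],\qquad\xi_g=\mathbb E[\Xi\mid G=g,O_{<t}],$$
and its value $\kappa_t$ in (9). It measures sample $t$ with a maximizing POVM. By the chain rule and data processing,
$$2\sum_{t=1}^N\mathbb E\kappa_t^2\le I(G;O_1,\dots,O_N)\le m\ln(2d).$$
Hence some $t\le N$, depending only on the prior, satisfies $4m\,\mathbb E\kappa_t\le\epsilon$.

Just before sample $t$, output a hypothesis that is within $0.1\epsilon$ of optimal for the posterior mean of $\Xi$. Apply Lemma 5 and use $\operatorname{opt}(\xi_g)\le R_{\xi_g}(g)$. The expected risk is at most
$$\mathbb ER_\Xi(G)+2\epsilon'+1.1\epsilon\le\mathbb E\operatorname{opt}(\Xi)+4.4\epsilon.$$

It remains to remove the prior. The expected excess risk of any $N$-sample rule is $(N+2)$-Lipschitz in $\xi$ for the trace norm. Choose a finite net of labeled states with radius $0.1\epsilon/(N+2)$. Random mixtures of single-copy rules are single-copy rules, so their vectors of expected excess risks on the net form a convex set. By the minimax theorem, one rule has expected excess risk at most $4.5\epsilon$ throughout the net. This rule has expected excess risk at most $5\epsilon$ on every distribution. ∎

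## References

[1] A. P. Das and A. Magner, "Advantage of entangled learning rules in quantum measurement class learning," arXiv:2610.07328.

[2] M. Heidari, A. Padakandla and W. Szpankowski, "A theoretical framework for learning from quantum data," arXiv:2107.06406.

[3] A. Magner and A. Padakandla, "Fat shattering, joint measurability, and PAC learnability of POVM hypothesis classes," arXiv:2308.12304.

[4] S. Chen, J. Cotler, H.-Y. Huang and J. Li, "Exponential separations between learning with and without quantum memory," *FOCS*, 2021.

[5] J. Nöller, V. T. Tran, M. Gachechiladze and R. Kueng, "An infinite hierarchy of multi-copy quantum learning tasks," arXiv:2510.08070.

[6] A. Goldar, Z. Qin, Z. Zhu, Z.-X. Gong and M. B. Wakin, "Adaptive local measurements for quantum learning can exponentially outperform nonadaptive global measurements," arXiv:2610.38922.

[7] C. H. Bennett et al., "Quantum nonlocality without entanglement," *Phys. Rev. A* 59, 1070, 1999.

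[8] A. M. Childs, D. Leung, L. Mančinska and M. Ozols, "A framework for bounding nonlocality of state discrimination," arXiv:1206.5822.

[9] G. Aubrun and C. Lancien, "Locally restricted measurements on a multipartite quantum system: data hiding is generic," arXiv:1406.1959.

[10] F. A. Mele and L. Lami, "Optimising quantum data hiding," arXiv:2510.03538.

[11] M. Kleinmann, H. Kampermann and D. Bruß, "Asymptotically perfect discrimination in the local-operation-and-classical-communication paradigm," *Phys. Rev. A* 84, 042326, 2011.

[12] P. Hayden, D. Leung, P. W. Shor and A. Winter, "Randomizing quantum states: constructions and applications," *Commun. Math. Phys.* 250, 2004.

[13] O. Fawzi, P. Hayden and P. Sen, "From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking," *J. ACM* 60, 2013.

[14] M. Joseph, J. Mao and A. Roth, "Exponential separations in local differential privacy," *SODA*, 2020.

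[15] S. Chen, R. O'Donnell, A. Pelecanos and J. Wright, "Online shadow tomography matching the classical bounds," arXiv:2607.29686.

[16] A. M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress*, Benjamin, 1973.

[17] H. Yuen, R. Kennedy and M. Lax, "Optimum testing of multiple hypotheses in quantum detection theory," *IEEE Trans. Inf. Theory* 21, 1975.

[18] E. Meckes and M. Meckes, "Spectral measures of powers of random matrices," *Electron. Commun. Probab.* 18, 2013.

[19] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.* 8, 2015.

## VII. Appendix

We use two standard results.

**Concentration** [18, Corollary 17]. Let $\Phi$ be a real function of independent Haar unitaries of size $N$. Suppose that it is $L$-Lipschitz for the $\ell_2$-sum of the Hilbert–Schmidt metrics. Then, for an absolute constant $c_0>0$,
$$\Pr[\Phi\ge\mathbb E\Phi+t]\le\exp(-c_0Nt^2/L^2).\tag{10}$$

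**Matrix Khintchine inequality** [19, Theorem 4.1.1]. For Hermitian $D\times D$ matrices $M_r$ and independent uniform signs $\varepsilon_r$,
$$\mathbb E\Bigl\|\sum_r\varepsilon_rM_r\Bigr\|\le\sqrt{2\ln(2D)}\;\Bigl\|\sum_rM_r^2\Bigr\|^{1/2}.\tag{11}$$

### A. Proof of Lemma 1

Choose the maps $V_r^c$ independently from Haar measure. They have size $N=q^2/2$.

Every hidden $P$ anticommutes with a Pauli string $Q$ that is diagonal on the flag. If the flag factor of $P$ is $X$ or $Y$, take $Q=Z\otimes I$. Otherwise $P$ acts nontrivially on $\mathbb C^s$, and we take $Q=I\otimes Q'$ for a suitable $Q'$. Since $V_r(Q\otimes I)$ has the same distribution as $V_r$, the matrix $S_{r,P}$ has the same distribution as $-S_{r,P}$.

*(a)* Fix $P$ and the signs $t_r$, and let $\Phi=\|\sum_rt_rS_{r,P}\|$. The summands are independent and symmetric, and their squares sum to $\sum_rA_r=qI$. By (11),
$$\mathbb E\Phi\le\sqrt{2q\ln(2q^3)}.$$

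For two choices $V,V'$ of the maps and a unit vector $\psi$,
$$|\langle\psi|S_{r,P}-S'_{r,P}|\psi\rangle|\le2\|V_r-V_r'\|_2\,\|A_r\psi\|^2.$$
Also $\sum_r\|A_r\psi\|^4\le\sum_r\|A_r\psi\|^2=q$. By Cauchy–Schwarz, $\Phi$ is $2\sqrt q$-Lipschitz.

By (10), $\Phi$ exceeds its mean by $C\sqrt q$ with probability at most $\exp(-c_0C^2q^2/8)$. There are $2^{q^2}$ sign patterns and at most $q^2$ hidden strings. For large $C$, part (a) fails with probability less than $1/2$.

*(b)* Fix $r$, $P$ and $G$, with $g\ge1$. For a unit vector $\psi$ in the range of $G$, the variable $\langle\psi|S_{r,P}|\psi\rangle$ has mean zero and is $2$-Lipschitz. By (10), its absolute value exceeds $C\sqrt{g/q}$ with probability at most $2\exp(-c_0C^2gq/8)$.

The range of $G$ has dimension $gq$, so its unit sphere has a $\frac14$-net of size at most $9^{2gq}$. The norm $\|GS_{r,P}G\|$ is at most twice the maximum of $|\langle\psi|S_{r,P}|\psi\rangle|$ over this net. There are at most $q^42^q$ triples $(r,P,G)$. For large $C$, a union bound shows that part (b) also fails with probability less than $1/2$. ∎

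### B. Proof of Lemma 4

Put $\delta=(\gamma/11)^2$, $k=\lceil\delta^{-2}\rceil$ and $q=\lceil C\delta^{-3}\rceil$. Choose the unitaries $W_r^c$ independently from Haar measure on $\mathbb C^M$. Define $T_\omega=2s\,\sigma_\omega\otimes I_k-I$. Then
$$\Lambda_r\bigl(\sigma_\omega-\tfrac I{2s}\bigr)=\frac{V_rT_\omega V_r^\dagger}{2M},\qquad\|T_\omega\|_2\le\frac{2M}{\sqrt k}\le2M\delta.$$
Both diagonal flag blocks of $T_\omega$ are traceless. Since $\mathbb E_\omega[2s\,\sigma_\omega]=I$, Cauchy–Schwarz gives
$$\mathbb E_\omega|\langle\phi|T_\omega|\phi'\rangle|\le2\|\phi\|\|\phi'\|\quad\text{for all vectors }\phi,\phi'.\tag{12}$$

For unit vectors $u,u'\in\mathbb C^M$, let
$$\nu_r^{cc'}(u,u')=\mathbb E_\omega\bigl|\langle c,W_r^{c\dagger}u\,|\,T_\omega\,|\,c',W_r^{c'\dagger}u'\rangle\bigr|.$$
By (12), this quantity is at most $2$. It is $2$-Lipschitz in each of $u$ and $u'$, and $4$-Lipschitz in the unitaries.

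For independent uniform unit vectors $\phi,\phi'\in\mathbb C^M$ and a matrix $B$, we have $\mathbb E|\langle\phi|B|\phi'\rangle|^2=\|B\|_2^2/M^2$. If $B$ is traceless, we also have $\mathbb E|\langle\phi|B|\phi\rangle|^2=\|B\|_2^2/(M(M+1))$. Hence $\nu_r^{01}(u,u')$ and $\nu_r^{cc}(u,u)$ both have mean at most $2\delta$.

By (10), an average of such terms over $R$ distinct keys, with fixed vectors, exceeds $3\delta$ with probability at most $\exp(-c_0\delta^2MR/16)$. The unit sphere of $\mathbb C^M$ has a $\delta$-net of size at most $(3/\delta)^{2M}$, and passing to the net changes each term by at most $4\delta$. For large $C$,
$$2q(3/\delta)^{2M}e^{-c_0\delta^2Mq/16}+(3/\delta)^{4qM}e^{-c_0\delta^2Mq^2/16}<1.$$
We can therefore fix the unitaries so that
$$\frac1q\sum_{r:\,r_c=a}\nu_r^{cc}(u,u)\le7\delta,\qquad\frac1{q^2}\sum_r\nu_r^{01}(u_{0,r_0},u_{1,r_1})\le7\delta.\tag{13}$$
The first inequality holds for all $c$, $a$ and unit vectors $u$. The second holds for all families of $2q$ unit vectors $u_{c,a}$.

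Write an arbitrary unit vector as $\psi=\sum_{c,a}\mu_{c,a}|c,a\rangle\otimes u_{c,a}$, with $\mu_{c,a}\ge0$ and unit vectors $u_{c,a}$. Then $\sum_r\mu_{0,r_0}^2\mu_{1,r_1}^2\le1/4$. Separate the diagonal and off-diagonal flag blocks, and use (13), Cauchy–Schwarz and $\nu\le2$:
$$\begin{aligned}\sum_r\mathbb E_\omega|\langle\psi|V_rT_\omega V_r^\dagger|\psi\rangle|&\le7\delta q+2\sum_r\mu_{0,r_0}\mu_{1,r_1}\,\nu_r^{01}(u_{0,r_0},u_{1,r_1})\\&\le7\delta q+q\sqrt{14\delta}\ \le\ \gamma q.\end{aligned}$$

Finally, refine the POVM into rank-one elements, which can only increase the quantity in the lemma. The traces of these elements sum to $2qM$. That quantity is therefore at most
$$2qM\cdot\frac1{q^2}\cdot\frac{\gamma q}{2M}=\gamma.\qquad∎$$
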